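# A Short Convergence Proof for Cardinality-Constrained Bilevel Capacity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-constrained bilevel capacity expansion problem (CCBCEP) asks which few links of a congested network should be widened, and by how much. Guo and Li (2025) proposed a penalized difference-of-convex (DC) algorithm for it and proved that the algorithm stops at an approximate Karush–Kuhn–Tucker (KKT) solution of any prescribed accuracy. Their proof combines a strict-descent theorem for the inner loop, a feasibility estimate, a merit function, and an asymptotic analysis of the penalty and the steps. We give a shorter, self-contained proof that follows one number, the value attained in the current subproblem. This number stays in a fixed interval, which caps the penalty. It falls by a fixed amount whenever the algorithm continues without raising the penalty, so termination follows by counting. The argument needs no convexity of the upper-level objective, gives an explicit iteration bound, and still applies when the inner loop is cut to one sweep.

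## 1 Introduction

In a bilevel capacity expansion problem (BCEP), a planner adds capacity to a road network and travelers respond by settling into a user equilibrium (Abdulaal and LeBlanc, 1979). Since only a few links can be rebuilt in practice, Guo and Li (2025), hereafter GL, bound the number of expanded links by a cardinality constraint. They solve the resulting CCBCEP by a penalized DC (PDC) algorithm, with an outer loop that adjusts a penalty and an inner loop of alternating minimization.

This paper concerns their main result (GL, Theorem 4.8): with suitable stopping tolerances, PDC finds an $\epsilon$-approximate KKT stationary solution in finitely many iterations. The original proof passes through four intermediate results.

- Their Theorem 4.3 analyzes the inner loop, using strong convexity, a proof of strict descent by contradiction, and two nested subsequences.
- Their Proposition 4.4 finds a penalty level that forces approximate feasibility.
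- Their Proposition 4.6 proves sufficient decrease of a merit function.
- Their Proposition 4.7 shows by contradiction that the penalty stabilizes, and then by a limit argument that the steps vanish.

The smoothness and convexity of the lower-level value function are imported from earlier work.

### 1.1 Our approach

We work directly with $E_k$, the value attained in the $k$th subproblem, measured from the minimum of the upper-level objective. It lies in an interval $[0,C]$ that does not depend on the penalty. The upper bound $C$ limits both the size of the penalty and the number of iterations spent at each penalty value. Multiplying two counts then proves termination.

The outer loop therefore needs no separate merit function, no argument by contradiction, and no limit of iterates. The inner loop needs only the fact that its values do not increase, so strict descent, uniqueness of block minimizers, and strong convexity drop out. The whole proof, including the facts about the value function, is in Appendices A.1–A.3. It invokes no result of GL.

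The proof also gives more than the original statement. It bounds the number of iterations and uses fewer assumptions. It fixes the admissible tolerance $\epsilon_1$ before the run, whereas GL (Appendix A.7) choose it from the final penalty of the run. Finally, it shows that one inner sweep per outer iteration suffices.

### 1.2 Related work

The relevant literature falls into three groups: (i) value function methods, (ii) complexity analyses of penalty methods, and (iii) two-block minimization.

In the first group, Meng et al. (2001) reformulated the BCEP with a differentiable value function, whose gradient formula is an instance of the theorem of Danskin (1967). Guo et al. (2026) exploited the DC structure of this reformulation. Ye et al. (2023) analyzed proximal DC algorithms with adaptive penalties for bilevel programs with a jointly convex lower level. GL is the closest work. We keep from their proof the comparison (4.3) below, the two flows at which it is evaluated, and the final residual vector. Our contribution is the shorter route from these ingredients to the theorem.

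In the second group, comparison with a feasible point is a standard way to bound a penalized objective independently of the penalty. Lu and Zhang (2013) and Guo et al. (2024) enforce such a comparison by restarting. Grapiglia and Yuan (2021) require each iterate to do at least as well as both its predecessor and a feasible point. Counting iterations one penalty level at a time is also standard; see Kong et al. (2020) and Goyens and Grapiglia (2026). We borrow that way of counting.

In the third group, Grippo and Sciandrone (2000) showed that, with two blocks over convex sets, limit points are stationary even when block minimizers are not unique. Our Proposition 4.2 is an elementary argument of the same kind for compact sets.

We know of no proof of GL's theorem other than the original one.

### 1.3 Organization

Section 2 describes the network, and Section 3 recalls the model. Section 4 states the algorithm and the theorem. Section 5 concludes, and Appendix A contains all proofs.

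### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{dist}$ and $\operatorname{diam}$ refer to it. The set of indices of the positive entries of $y$ is $\operatorname{supp}(y)$. On the boundary of a nonnegative orthant, derivatives are taken relative to the orthant.

A vector $\xi$ is a regular normal to a closed set $\mathcal X$ at $\bar x$ if $\langle \xi,x-\bar x\rangle\le o(\|x-\bar x\|)$ for $x\in\mathcal X$. The limiting normal cone $\mathcal N_{\mathcal X}(\bar x)$ consists of the limits of regular normals at points of $\mathcal X$ tending to $\bar x$. If $\bar x$ minimizes a differentiable function $h$ over $\mathcal X$, a first-order expansion shows that $-\nabla h(\bar x)$ is a regular normal, so $-\nabla h(\bar x)\in\mathcal N_{\mathcal X}(\bar x)$. We call this Fermat's rule.

## 2 Problem Setting

Let $\mathcal A$ be the finite set of links of a network. The link flows that meet the travel demand form a nonempty compact convex polytope $\mathcal V\subseteq\mathbb R_+^{\mathcal A}$. The planner chooses added capacities $y$ in the box $\mathcal Y=\prod_{a\in\mathcal A}[0,u_a]$.

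Link $a$ has travel time $t_a(y_a,v_a)$ and expansion cost $G_a(y_a)$. With $t=(t_a)_{a\in\mathcal A}$, a flow $v\in\mathcal V$ is a user equilibrium for $y$ if
$$
\langle t(y,v),\,v'-v\rangle\ge0\qquad\text{for all }v'\in\mathcal V. \tag{2.1}
$$
For a given weight $\eta>0$, the planner's objective is
$$
F(y,v)=\langle t(y,v),v\rangle+\eta\sum_{a\in\mathcal A}G_a(y_a).
$$

## 3 The Model

For a nonnegative integer $\tau$, let
$$
\Upsilon_\tau=\{y\in\mathcal Y:|\operatorname{supp}(y)|\le\tau\},\qquad \mathcal Z=\Upsilon_\tau\times\mathcal V.
$$
Both sets are compact, because having more than $\tau$ positive entries is an open condition. The CCBCEP minimizes $F$ over the points $z=(y,v)\in\mathcal Z$ that satisfy (2.1).

### 3.1 Equivalent reformulation

The following assumption is in force throughout.

**Assumption 3.1.** For each link $a$ and for $y_a,v_a\ge0$, the functions $t_a$ and $G_a$ are continuously differentiable, $t_a$ is strictly increasing in $v_a$, and $\int_0^{v_a}t_a(y_a,w)\,\mathrm dw$ is jointly convex in $(y_a,v_a)$.

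These conditions are contained in GL's Assumptions 3.1, 3.2 and 3.5(i). We do not need their Assumption 3.5(ii)–(iii), which makes $F$ convex.

Define the Beckmann potential, its value function, and the gap function by
$$
f(y,v)=\sum_{a\in\mathcal A}\int_0^{v_a}t_a(y_a,w)\,\mathrm dw,\qquad g(y)=\min_{v\in\mathcal V}f(y,v),\qquad \varphi(y,v)=f(y,v)-g(y).
$$
Both $F$ and $f$ are continuously differentiable. The function $f(y,\cdot)$ is strictly convex with gradient $t(y,\cdot)$. It therefore has a unique minimizer $v^*(y)$ on $\mathcal V$, which is characterized by (2.1). The problem can thus be written as
$$
\text{CCBCEP-E}\qquad \min_{z\in\mathcal Z}\ F(z)\quad\text{s.t.}\quad\varphi(z)\le0.
$$

### 3.2 Properties

We use one known fact about $g$ (see Guo et al., 2026), and reprove it for completeness.

**Proposition 3.2.** *The function $g$ is continuously differentiable on $\mathbb R_+^{\mathcal A}$, with $\nabla g(y)=\nabla_yf(y,v^*(y))$, and*
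$$
g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle\qquad\text{for all }y,y'\in\mathbb R_+^{\mathcal A}. \tag{3.1}
$$

The proof is in Appendix A.1.

## 4 Solution Algorithm

We first describe the subproblem and the idea of the proof (Section 4.1). We then state GL's two algorithms and their guarantees (Section 4.2).

### 4.1 Idea

At the iterate $z^k=(y^k,v^k)$, PDC replaces $g$ by its tangent plane, which turns $\varphi$ into
$$
\Phi^k(y,v)=f(y,v)-g(y^k)-\langle\nabla g(y^k),y-y^k\rangle .
$$
By (3.1),
$$
0\le\varphi\le\Phi^k\ \text{ on }\mathcal Z,\qquad \Phi^k(y^k,\cdot)=\varphi(y^k,\cdot). \tag{4.1}
$$
The partially penalized and linearized approximation (PPLA) is
$$
\text{PPLA}_k\qquad \min_{z\in\mathcal Z}\ \Psi^k(z):=F(z)+\rho_k\Phi^k(z)+\theta_k\|z-z^k\|^2. \tag{4.2}
$$
In GL's notation, $\Phi^k(z)$ is $\Phi(y,v;y^k,v^k)$ and $\theta_k$ is the product $\rho^k\beta^k$.

The inner loop begins by minimizing $\Psi^k(y^k,\cdot)$, so its output is at least as good as $(y^k,v)$ for every flow $v$. At $v=v^*(y^k)$ the penalty term vanishes, which bounds the attained value independently of $\rho_k$. At $v=v^k$ the proximal term vanishes, which makes the attained value decrease while the penalty is unchanged.

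### 4.2 Implementation and convergence analysis

#### 4.2.1 Algorithm for PPLA$_k$

**Definition 4.1.** A point $(\bar y,\bar v)\in\mathcal Z$ is *partially optimal* for PPLA$_k$ if $\bar y$ minimizes $\Psi^k(\cdot,\bar v)$ over $\Upsilon_\tau$ and $\bar v$ minimizes $\Psi^k(\bar y,\cdot)$ over $\mathcal V$.

> **Algorithm 1** (alternating minimization, GL). Set $y^{k,0}=y^k$. For $j=0,1,\dots$, perform the following sweep.
>
> (i) Choose $v^{k,j+1}\in\arg\min_{v\in\mathcal V}\Psi^k(y^{k,j},v)$.
>
> (ii) Choose $y^{k,j+1}\in\arg\min_{y\in\Upsilon_\tau}\Psi^k(y,v^{k,j+1})$.
>
> (iii) If $z^{k,j+1}=(y^{k,j+1},v^{k,j+1})$ is partially optimal, output it and stop.

The minimizers exist by compactness. If the test in (iii) is never met, the output is understood to be any accumulation point of $(z^{k,j})_{j\ge1}$. This is the case treated by GL's Theorem 4.3.

**Proposition 4.2.** *The output $z^{k+1}$ of Algorithm 1 is partially optimal for PPLA$_k$, and*
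$$
\Psi^k(z^{k+1})\le\Psi^k(y^k,v)\qquad\text{for all }v\in\mathcal V. \tag{4.3}
$$

The proof is in Appendix A.2.

#### 4.2.2 Algorithm for CCBCEP-E

> **Algorithm 2** (PDC, GL). The inputs are $\epsilon_1,\epsilon_2,\epsilon_3>0$, $0<\theta_l<\theta_u$, $\rho_0>0$, $\sigma>1$ and $y^0\in\Upsilon_\tau$. Set $v^0=v^*(y^0)$. For $k=0,1,\dots$, perform the following iteration.
>
> (i) Choose any $\theta_k\in[\theta_l,\theta_u]$, and let $z^{k+1}$ be the output of Algorithm 1.
>
> (ii) If $\|y^{k+1}-y^k\|\le\epsilon_1$, $\|v^{k+1}-v^k\|\le\epsilon_2$ and $\Phi^k(z^{k+1})\le\epsilon_3$, return $z^{k+1}$.
>
> (iii) Set $\rho_{k+1}=\sigma\rho_k$ if $\Phi^k(z^{k+1})>\epsilon_3$, and $\rho_{k+1}=\rho_k$ otherwise.

GL's displayed Step (iii) has the two iterates transposed inside $\Phi$. We state the rule that their text describes and their proof uses (GL, Appendix A.6).

**Definition 4.3** (GL, Definition 4.5). A point $z=(y,v)\in\mathcal Z$ is an *$\epsilon$-approximate KKT stationary solution* of CCBCEP-E if $\varphi(z)\le\epsilon$ and, for some $\mu\ge0$,
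$$
\operatorname{dist}\bigl(0,\ \nabla F(z)+\mu\nabla\varphi(z)+\mathcal N_{\Upsilon_\tau}(y)\times\mathcal N_{\mathcal V}(v)\bigr)\le\epsilon. \tag{4.4}
$$

**Convergence.** Given $\epsilon>0$, put
$$
C=\max_{\mathcal Z}F-\min_{\mathcal Z}F+\theta_u\operatorname{diam}(\mathcal V)^2,\qquad \bar\rho=\max\{\rho_0,\ \sigma C/\epsilon\}.
$$
Let $\omega(s)$ be the maximum of $\|\nabla g(y)-\nabla g(y')\|$ over $y,y'\in\Upsilon_\tau$ with $\|y-y'\|\le s$. Since $\nabla g$ is continuous and $\Upsilon_\tau$ is compact, $\omega(s)\to0$ as $s\downarrow0$. Hence every sufficiently small $\epsilon_1>0$ satisfies
$$
2\theta_u\epsilon_1+\bar\rho\,\omega(\epsilon_1)\le\epsilon/\sqrt2. \tag{4.5}
$$
The following is GL's Theorem 4.8 with an iteration bound added.

**Theorem 4.4.** *Let $\epsilon>0$, let $\epsilon_1>0$ satisfy (4.5), and set*
$$
\epsilon_2=\frac{\epsilon}{2\sqrt2\,\theta_u},\qquad\epsilon_3=\epsilon,\qquad\delta=\min\{\epsilon_1,\epsilon_2\}.
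$$
*Then Algorithm 2 stops within*
$$
\Bigl(1+\log_\sigma\frac{\bar\rho}{\rho_0}\Bigr)\Bigl(1+\frac{C}{\theta_l\delta^2}\Bigr) \tag{4.6}
$$
*iterations, and its output is an $\epsilon$-approximate KKT stationary solution of CCBCEP-E.*

The proof is in Appendix A.3.

As in GL, the theorem counts outer iterations, and Algorithm 1 need not stop after finitely many sweeps. The count uses only (4.3) from the inner loop, and (4.3) already holds after the first sweep. This gives a variant with finitely many block minimizations in total.

**Corollary 4.5.** *Suppose that Step (i) of Algorithm 2 performs a single sweep, so that $z^{k+1}=z^{k,1}$. With $\epsilon_2$ and $\epsilon_3$ as above, the conclusions of Theorem 4.4 hold for every sufficiently small $\epsilon_1>0$.*

The proof is in Appendix A.4.

## 5 Conclusion

The convergence theorem for PDC follows from one inequality, evaluated at two flows, together with Fermat's rule. The argument has three further consequences.

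- The penalty, the admissible tolerance $\epsilon_1$, and the number of iterations are controlled in advance, uniformly over starting points and over the choices made during the run.
- Convexity of the planner's objective helps in computing the block minimizers, but convergence does not depend on it.
- The inner loop can be replaced by one sweep without losing the guarantee.

We have not examined whether (4.6) is sharp, or how the one-sweep variant performs on real networks.

## A Omitted Proofs

### A.1 Proof of Proposition 3.2

Put $p(y)=\nabla_yf(y,v^*(y))$. Apply the gradient inequality for the convex function $f$ at $(y,v^*(y))$, and then (2.1):
$$
g(y')\ge g(y)+\langle p(y),y'-y\rangle+\langle t(y,v^*(y)),\,v^*(y')-v^*(y)\rangle\ge g(y)+\langle p(y),y'-y\rangle .
$$
In the other direction,
$$
g(y')\le f(y',v^*(y))=g(y)+\langle p(y),y'-y\rangle+o(\|y'-y\|).
$$
Thus $\nabla g=p$, and (3.1) holds. Condition (2.1) is preserved under limits, so $v^*$ has a closed graph. Its values lie in the compact set $\mathcal V$, so it is continuous, and therefore so is $p$. ∎

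### A.2 Proof of Proposition 4.2

The values $\Psi^k(z^{k,j})$ do not increase with $j$, and $\Psi^k$ is continuous, so none of them is below $\Psi^k(z^{k+1})$. By Steps (i) and (ii) of Algorithm 1, every sweep $j$ and every $(y,v)\in\mathcal Z$ therefore satisfy
$$
\Psi^k(z^{k+1})\le\Psi^k(y^{k,j},v)\qquad\text{and}\qquad\Psi^k(z^{k+1})\le\Psi^k(y,v^{k,j+1}).
$$
The first inequality at $j=0$ is (4.3).

If the loop stops, its output is partially optimal by Step (iii). Otherwise $z^{k,j_i}\to z^{k+1}$ for some $j_i\to\infty$. Take $j=j_i$ in the first inequality and $j=j_i-1$ in the second. Letting $i\to\infty$ gives partial optimality. ∎

### A.3 Proof of Theorem 4.4

*Termination.* Let $E_k=\Psi^k(z^{k+1})-\min_{\mathcal Z}F$. Take $v=v^*(y^k)$ in (4.3). Since $\Phi^k(y^k,v^*(y^k))=0$ by (4.1), we obtain
$$
0\le\rho_k\Phi^k(z^{k+1})\le E_k\le C.
$$
The penalty can thus be raised only when $\rho_k<C/\epsilon$. Hence it never exceeds $\bar\rho$, and it takes at most $1+\log_\sigma(\bar\rho/\rho_0)$ values.

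If iteration $k$ neither stops nor raises the penalty, then $\|z^{k+1}-z^k\|>\delta$. Take $v=v^{k+1}$ in (4.3) for iteration $k+1$, and use (4.1):
$$
\Psi^{k+1}(z^{k+2})\le F(z^{k+1})+\rho_k\varphi(z^{k+1})\le\Psi^k(z^{k+1})-\theta_l\delta^2 .
$$
That is, $E_{k+1}\le E_k-\theta_l\delta^2$. Since every $E_k$ lies in $[0,C]$, each penalty value is used in at most $1+C/(\theta_l\delta^2)$ iterations. This proves (4.6).

*Stationarity.* Let $k$ be the last iteration and $z=z^{k+1}$. By (4.1) and the stopping test, $\varphi(z)\le\Phi^k(z)\le\epsilon$. Partial optimality and Fermat's rule in each block give
$$
-\nabla\Psi^k(z)\in\mathcal N_{\Upsilon_\tau}(y^{k+1})\times\mathcal N_{\mathcal V}(v^{k+1}).
$$
With $\mu=\rho_k$, the set in (4.4) therefore contains
$$
r=\nabla F(z)+\rho_k\nabla\varphi(z)-\nabla\Psi^k(z)=\rho_k\bigl(\nabla g(y^k)-\nabla g(y^{k+1}),\,0\bigr)-2\theta_k(z^{k+1}-z^k).
$$
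By the stopping test and (4.5), the $y$-block of $r$ has norm at most $\bar\rho\,\omega(\epsilon_1)+2\theta_u\epsilon_1\le\epsilon/\sqrt2$. The $v$-block has norm at most $2\theta_u\epsilon_2=\epsilon/\sqrt2$. Hence $\|r\|\le\epsilon$. ∎

### A.4 Proof of Corollary 4.5

The point $z^{k+1}=z^{k,1}$ satisfies (4.3), and $y^{k+1}$ minimizes $\Psi^k(\cdot,v^{k+1})$. Appendix A.3 therefore applies unchanged, except for the normal vector in the $v$-block. Now $v^{k+1}$ minimizes $\Psi^k(y^k,\cdot)$, so we use $-\nabla_v\Psi^k(y^k,v^{k+1})\in\mathcal N_{\mathcal V}(v^{k+1})$. This adds to the $v$-block of $r$ the vector
$$
\nabla_v(F+\rho_kf)(y^{k+1},v^{k+1})-\nabla_v(F+\rho_kf)(y^k,v^{k+1}).
$$
Let $\tilde\omega$ be a common modulus of continuity of $\nabla_vF$ and $\nabla_vf$ on the compact set $\mathcal Z$. The new residual has norm at most
$$
\epsilon/\sqrt2+2\theta_u\epsilon_1+\bar\rho\,\omega(\epsilon_1)+(1+\bar\rho)\,\tilde\omega(\epsilon_1),
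$$
which is at most $\epsilon$ for every sufficiently small $\epsilon_1>0$. ∎
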